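\documentclass[12pt,oneside]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{{\bf Singular Riesz measures on symmetric cones by translation invariance}\\
{\small (Running title: \textbf{Riesz measures and translations})}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule{\textwidth}{0.4pt}

\medskip
\noindent{\small {\bf Abstract} We give a short proof of the theorem of
Hassairi and Lajmi which writes every Riesz measure on an irreducible
symmetric cone as a convolution of explicit measures. The map defining
each factor turns translations into Frobenius transformations. It is
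therefore enough to compute the Laplace transform of a factor at block
diagonal points, where the variables of integration separate.}

\noindent\rule{\textwidth}{0.4pt}

\section{Introduction}

The Wishart distributions owe many of their properties to the geometry of
the cone of positive definite matrices, and this has made symmetric cones
a natural setting for multivariate statistics. On an irreducible symmetric
cone of rank $r$, the generalized power $\Delta_s(-\theta^{-1})$ is the
Laplace transform of a positive measure $R_s$ exactly when $s$ lies in a
set $\Xi\subset\mathbb{R}^r$ found by Gindikin ([2], [3]; see [1], Chapter
VII). These Riesz measures generate the exponential families studied in
[5]. Some of them have a density, and the others live on the boundary of
the cone. The singular ones were studied by Lassalle ([9]) when
$s_1=\dots=s_r$. For general $s$, and on any homogeneous cone, Ishi ([8])
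described them as measures on orbits of a triangular group, and Graczyk and
Ishi ([4]) used this to relate them to equivariant quadratic maps. Hassairi
and Lajmi ([7], Theorem 3.6) obtained a description in Jordan algebraic
terms: for every $s$ in $\Xi$, the measure $R_s$ is a convolution of images
of explicit densities under maps of the form
$$\alpha(x,v)=x+2v\sqrt{x}+(e-\sigma)v^2,$$
where $\sigma$ is an idempotent.

Our purpose is to give a simpler proof of this last theorem, for all $s$ in
$\Xi$ and with the same measures and constants. In [7], the Laplace
transform of a factor is computed at an arbitrary point. This takes a
noncentred Gaussian integral, several identities between multiplication
operators (in part from Massam and Neher [10]), the formula for a block of
an inverse, a theorem from [6] on the minors of an inverse, and a second
computation to pass from a subalgebra to the whole algebra. We replace all
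of these by one observation. If $P$ is the quadratic representation, then
$\alpha(x,v)=P(\sqrt{x}+v)\sigma$, and it follows at once that a Frobenius
transformation only translates $v$. Since the density does not depend on
$v$, the factor is invariant, and its Laplace transform need only be
checked at block diagonal points.

Computing a Laplace transform by invariance is a classical idea ([1], [2],
[8]), which is applied to quadratic maps in [4], and Frobenius
transformations are a familiar tool in the study of Wishart variables
([10]). The contribution here is the observation on $\alpha$ and the
argument it permits. The measures, and the final step of multiplying their
Laplace transforms, are those of [7]. As in [7], we take as known the
formula for the absolutely continuous Riesz measures. The proof of the
theorem uses no earlier result on singular Riesz measures, no orbit
decomposition of the boundary and no analytic continuation.

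\section{Preliminaries}

This section fixes the notation and states the facts that we take from the
book of Faraut and Kor\'anyi ([1]).

Let $V$ be a simple Euclidean Jordan algebra of dimension $n$ and rank $r$,
with unit $e$, Peirce constant $d$ and symmetric cone $\Omega$, so that
$\frac nr=1+(r-1)\frac d2$. The scalar product is
$\langle x,y\rangle=\mathrm{tr}(xy)$, and each subspace carries the
corresponding Lebesgue measure. On the space $\{0\}$, this measure is the
unit mass and determinants are equal to $1$. We write $L(x)y=xy$ and
$P(x)=2L(x)^2-L(x^2)$.

For an idempotent $c$, let $V_\lambda=V(c,\lambda)$, $\lambda=1,\frac12,0$,
be the eigenspaces of $L(c)$, and let $x=x_1+x_{12}+x_0$ be the
corresponding Peirce decomposition of $x$. The spaces $V_1$ and $V_0$ are
subalgebras, and ([1], Proposition IV.1.1)
$$V_1V_0=\{0\},\qquad (V_1+V_0)V_{1/2}\subset V_{1/2},\qquad
V_{1/2}V_{1/2}\subset V_1+V_0.$$
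The cone and the determinant of $V(c,1)$ are denoted by $\Omega_c$ and
$\det_c$. By self-duality, $x_1\in\Omega_c$ whenever $x\in\Omega$. For a
Jordan frame $(c_p)$ and $p\neq q$, the space
$V_{pq}=V(c_p,\frac12)\cap V(c_q,\frac12)$ has dimension $d$. This gives
the following standard count of eigenvalues (compare [7], Proposition 2.1).

\begin{proposition}\label{eig}
Let $f$ and $f'$ be orthogonal idempotents, with $f'$ of rank $j$, and let
$y\in\Omega_f$. Then $2L(y)$ restricts to a positive definite endomorphism
of $V(f,\frac12)\cap V(f',\frac12)$, with determinant $\det_f(y)^{jd}$.
\end{proposition}

\begin{proof}
Choose a frame in which $f'=\sum_{p\in A}c_p$, $f=\sum_{q\in B}c_q$ and
$y=\sum_{q\in B}\lambda_qc_q$. The space in question is the orthogonal sum
of the $V_{pq}$ with $p\in A$ and $q\in B$, and $2L(y)$ acts on $V_{pq}$ as
the scalar $\lambda_q>0$.
\end{proof}

From now on the frame $(c_p)_{1\le p\le r}$ is fixed, and
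$\sigma_l=c_1+\dots+c_l$, with $\sigma_0=0$. The principal minor
$\Delta_l(x)$ is the determinant of the component of $x$ in
$V(\sigma_l,1)$. For $s\in\mathbb{R}^r$, the generalized power is
$$\Delta_s(x)=\prod_{l=1}^r
\left(\frac{\Delta_l(x)}{\Delta_{l-1}(x)}\right)^{s_l},\qquad x\in\Omega.$$

Let $G$ be the identity component of the group of linear automorphisms of
$\Omega$. For $g\in G$, with adjoint $g^*$, and $x\in V$, one has ([1],
Section III.5)
\begin{equation}\label{P}
P(gx)=gP(x)g^*.
\end{equation}
Since $y^{-1}=P(y)^{-1}y$ for $y\in\Omega$, it follows that
$(gy)^{-1}=(g^*)^{-1}y^{-1}$, that is,
\begin{equation}\label{pair}
\langle (gy)^{-1},gx\rangle=\langle y^{-1},x\rangle.
\end{equation}

For $z\in V(\sigma_l,\frac12)$, the Frobenius transformation
$\tau_l(z)=\exp(2z\,\square\,\sigma_l)$, where
$x\,\square\,y=L(xy)+[L(x),L(y)]$, is the analogue of a block row and
column operation on symmetric matrices. It belongs to $G$, and in the
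Peirce decomposition with respect to $\sigma_l$ ([1], Lemma VI.3.1),
\begin{equation}\label{frob}
\tau_l(z)x=x_1+\bigl(x_{12}+2zx_1\bigr)
+\bigl(x_0+2(e-\sigma_l)[z(zx_1+x_{12})]\bigr).
\end{equation}
The operator $z\,\square\,\sigma_l=\sum_{p\le l<q}z_{pq}\,\square\,c_p$,
where $z_{pq}$ is the component of $z$ in $V_{pq}$, lies in the Lie algebra
of the unipotent triangular group. This group preserves the principal
minors ([1], Proposition VI.3.10), so that
\begin{equation}\label{minor}
\Delta_s(\tau_l(z)y)=\Delta_s(y),\qquad y\in\Omega.
\end{equation}

The Gindikin set $\Xi$ consists of the vectors $s$ of the form
\begin{equation}\label{xi}
s_m=u_m+\frac d2\,\#\{p<m;\ u_p>0\},\qquad 1\le m\le r,
\end{equation}
with $u\in[0,+\infty[^r$; the vector $u$ is determined by $s$. Let
$L_\mu(\theta)=\int e^{\langle\theta,x\rangle}\mu(dx)$ denote the Laplace
transform of a positive measure $\mu$ on $V$. Writing $\theta=-y^{-1}$, the
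Riesz measure $R_s$ is defined by
$$L_{R_s}(-y^{-1})=\Delta_s(y)\qquad\text{for all }y\in\Omega.$$
At most one measure satisfies this, by injectivity of the Laplace
transform. If $s_p>(p-1)\frac d2$ for all $p$, then ([1], VII.1.1 and
VII.1.2)
\begin{equation}\label{gamma}
\int_\Omega e^{-\langle y^{-1},x\rangle}\Delta_s(x)\det(x)^{-\frac nr}dx
=\Gamma_\Omega(s)\Delta_s(y),\qquad y\in\Omega,
\end{equation}
where $\Gamma_\Omega(s)=(2\pi)^{\frac{n-r}2}\prod_p\Gamma(s_p-(p-1)\frac d2)$.
For $y=e$ this is the integral defining $\Gamma_\Omega$, and the general
case is the substitution $x\mapsto tx$, with $t$ triangular and $te=y$.

\section{Description of the Riesz measures}

We begin with the property of $\alpha$ on which the proof rests. We then
treat a single factor, and finally an arbitrary $s$ in $\Xi$. For
$1\le l\le r$, $x\in\overline{\Omega}_{\sigma_l}$ and
$v\in V(\sigma_l,\frac12)$, put
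$$\alpha_l(x,v)=x+2v\sqrt{x}+(e-\sigma_l)v^2.$$

\begin{proposition}\label{trans}
For all $z\in V(\sigma_l,\frac12)$,
$$\tau_l(z)\,\alpha_l(x,v)=\alpha_l(x,\,v+2z\sqrt{x}).$$
\end{proposition}

\begin{proof}
Write $\sigma=\sigma_l$ and $\tau=\tau_l(z)$. For $w=w_1+w_{12}+w_0$ in
$V$, the Peirce rules give
$$P(w)\sigma=w(2w_1+w_{12})-\sigma w^2=w_1^2+2w_{12}w_1+(e-\sigma)w_{12}^2.$$
Thus $\alpha_l(x,v)=P(\sqrt x+v+w_0)\sigma$ for every $w_0\in V(\sigma,0)$.
By (\ref{frob}), $\tau$ does not change the component in $V(\sigma,1)$.
Hence $\tau^*\sigma=\sigma$, and (\ref{P}) yields
$$\tau P(w)\sigma=P(\tau w)\sigma.$$
It remains to take $w=\sqrt x+v$, for which
$\tau w\in\sqrt x+(v+2z\sqrt x)+V(\sigma,0)$.
\end{proof}

Let now $I=\{i+1,\dots,i+j\}$, with $0\le i<i+j\le r$, and set
$$c=\sigma_{i+j}-\sigma_i,\qquad b=e-\sigma_{i+j},\qquad
W=V(c,\tfrac12)\cap V(b,\tfrac12).$$
Then $V(\sigma_i,0)=V(c,1)\oplus W\oplus V(b,1)$ and $\dim W=j(r-i-j)d$.
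Let $a\in\mathbb{R}^j$ satisfy $a_p>(p-1)\frac d2$ for all $p$, and let
$\Delta^c_a$ be the generalized power of the simple algebra $V(c,1)$ for
the frame $(c_p)_{p\in I}$. Following [7], we denote by $\mu_{I,a}$ the
image in $V$, under $\alpha_{i+j}$, of the measure
$$\gamma(dx,dv)=\frac{\Delta^c_a(x)\det_c(x)^{-1-(j-1)\frac d2}}
{(2\pi)^{j(r-i-j)\frac d2}\,\Gamma_{\Omega_c}(a)}\,
\mathbf{1}_{\Omega_c\times W}(x,v)\,dx\,dv.$$

\begin{theorem}\label{block}
For $I$ and $a$ as above, $\mu_{I,a}=R_s$, where
$$s=(\underbrace{0,\dots,0}_{i\ \mathrm{terms}},a_1,\dots,a_j,
\tfrac{jd}2,\dots,\tfrac{jd}2)\in\mathbb{R}^r.$$
\end{theorem}

\begin{proof}
Put $\mu=\mu_{I,a}$. We have to show that, for $y\in\Omega$,
\begin{equation}\label{goal}
L_\mu(-y^{-1})=\Delta_s(y).
\end{equation}
The measure $\mu$ is carried by $V(\sigma_i,0)$, which every $\tau_i(z)$
fixes pointwise, so it is invariant under these maps. It is also invariant
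under $\tau_{i+j}(z)$ for $z\in W$. Indeed, by Proposition \ref{trans},
this map amounts for each fixed $x$ to translating $v$ by
$2z\sqrt x\in W$, which preserves $dv$. By (\ref{pair}) and (\ref{minor}),
neither side of (\ref{goal}) changes when a map of either kind is applied
to $y$.

Two such maps make $y$ block diagonal. Let $y'$ be the component of $y$ in
$V(\sigma_i,1)$. By Proposition \ref{eig}, $z\mapsto 2zy'$ is a bijection
of $V(\sigma_i,\frac12)$, so by (\ref{frob}) some $\tau_i(z)$ cancels the
component of $y$ in that space. We are left with $y=y'+y_c+w+y_b$, where
$y_c\in\Omega_c$, $w\in W$ and $y_b\in\Omega_b$. Likewise there is $z\in W$
with $2zy_c=-w$. As $zy'=0$, the map $\tau_{i+j}(z)$ cancels $w$ and
otherwise changes only $y_b$.

We may therefore assume that $y=y'+y_c+y_b$. Then $y$ is inverted block by
block, and
$$\langle y^{-1},\alpha_{i+j}(x,v)\rangle
=\langle y_c^{-1},x\rangle+\tfrac12\langle 2L(y_b^{-1})v,v\rangle.$$
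So $L_\mu(-y^{-1})$ is the product of the integral (\ref{gamma}) for
$\Omega_c$, divided by $\Gamma_{\Omega_c}(a)$, and of a centred Gaussian
integral on $W$, divided by $(2\pi)^{\frac12\dim W}$. By Proposition
\ref{eig}, this product is
$$\Delta^c_a(y_c)\,\det\nolimits_b(y_b)^{\frac{jd}2}.$$
It equals $\Delta_s(y)$, because
$\Delta_{i+p}(y)=\Delta_i(y)\Delta^c_p(y_c)$ for $0\le p\le j$, where the
$\Delta^c_p$ are the principal minors of $V(c,1)$, and
$\Delta_r(y)=\Delta_{i+j}(y)\det_b(y_b)$.
\end{proof}

Let finally $s$ be any element of $\Xi$, and let $u$ be given by
(\ref{xi}). Split the set $\{p;\ u_p>0\}$ into its maximal intervals
$I_l=\{i_l+1,\dots,i_l+j_l\}$, $1\le l\le k$, and put
$$u^{(l)}=\left(u_{i_l+p}+(p-1)\tfrac d2\right)_{1\le p\le j_l},\qquad
\mu_{u^{(l)}}=\mu_{I_l,u^{(l)}}.$$
These are the measures of [7], and the following is Theorem 3.6 of that
paper.

\begin{theorem}[Hassairi and Lajmi]\label{main}
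For every $s\in\Xi$,
$$R_s=\mu_{u^{(1)}}\star\dots\star\mu_{u^{(k)}},$$
the empty convolution, which occurs for $s=0$, being the unit mass at $0$.
\end{theorem}

\begin{proof}
By Theorem \ref{block}, $\mu_{u^{(l)}}=R_{s^{(l)}}$, where
$$s^{(l)}_m=u_m\mathbf{1}_{I_l}(m)+\frac d2\,\#\{p\in I_l;\ p<m\},
\qquad 1\le m\le r.$$
Summing over $l$ gives (\ref{xi}), so $\sum_ls^{(l)}=s$. By Tonelli's
theorem, the Laplace transform of the convolution at $-y^{-1}$ is
$\prod_l\Delta_{s^{(l)}}(y)=\Delta_s(y)$ for all $y\in\Omega$.
\end{proof}

Proposition \ref{trans} also shows where these measures live (compare [7],
Corollary 3.7).

\begin{corollary}
The measure $\mu_{u^{(l)}}$ is concentrated on the set $J_l$ of elements of
rank $j_l$ in $\overline\Omega\cap V(\sigma_{i_l},0)$, and $R_s$ is
concentrated on $J_1+\dots+J_k$.
\end{corollary}

\begin{proof}
In the notation of Theorem \ref{block}, let $(x,v)\in\Omega_c\times W$. By
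Proposition \ref{eig}, $v=2z\sqrt x$ for some $z\in W$, and then
$\alpha_{i+j}(x,v)=\tau_{i+j}(z)x$. Now $x$ has rank $j$, and $G$ preserves
$\overline\Omega$ and the rank ([1], Section IV.3). The second assertion
follows from Theorem \ref{main}.
\end{proof}

\begin{remark}
a) The existence of $R_s$ for $s\in\Xi$ was not assumed. It is part of what
the proof of Theorem \ref{main} establishes.

b) For real symmetric matrices, identify $v$ and $z$ with their lower left
blocks $B$ and $Z$. Then
$$\alpha_l(x,v)=\begin{pmatrix}\sqrt x\\ B\end{pmatrix}
\begin{pmatrix}\sqrt x\\ B\end{pmatrix}^{T},\qquad
\begin{pmatrix}1&0\\ Z&1\end{pmatrix}
\begin{pmatrix}\sqrt x\\ B\end{pmatrix}
=\begin{pmatrix}\sqrt x\\ B+Z\sqrt x\end{pmatrix},$$
which is Proposition \ref{trans}. The expression $P(w)\sigma$ gives this
computation a meaning in every simple Euclidean Jordan algebra, including
the exceptional one.
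\end{remark}

\noindent\textbf{References}\\
$[1]$ J. Faraut, A. Kor\'anyi. (1994). Analysis on symmetric cones. Oxford
Univ. Press.\\
$[2]$ S.G. Gindikin. (1964). Analysis in homogeneous domains. Russian Math.
Surveys 19, no. 4, 1--89.\\
$[3]$ S.G. Gindikin. (1975). Invariant generalized functions in homogeneous
domains. Funct. Anal. Appl. 9, 50--52.\\
$[4]$ P. Graczyk, H. Ishi. (2014). Riesz measures and Wishart laws
associated to quadratic maps. J. Math. Soc. Japan 66, 317--348.
arXiv:1107.0147.\\
$[5]$ A. Hassairi, S. Lajmi. (2001). Riesz exponential families on
symmetric cones. J. Theoret. Probab. 14, 927--948.\\
$[6]$ A. Hassairi, S. Lajmi. (2004). Classification of Riesz exponential
families on a symmetric cone by invariance properties. J. Theoret. Probab.
17, no. 3.\\
$[7]$ A. Hassairi, S. Lajmi. (2018). Singular Riesz measures on symmetric
cones. Adv. Oper. Theory 3, 337--350. Statements are numbered here as in
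arXiv:1705.04057.\\
$[8]$ H. Ishi. (2000). Positive Riesz distributions on homogeneous cones.
J. Math. Soc. Japan 52, 161--186.\\
$[9]$ M. Lassalle. (1987). Alg\`ebre de Jordan et ensemble de Wallach.
Invent. Math. 89, 375--393.\\
$[10]$ H. Massam, E. Neher. (1997). On transformations and determinants of
Wishart variables on symmetric cones. J. Theoret. Probab. 10, 867--902.

\end{document}
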